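\documentclass[conference,twocolumn,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\given{\:|\:}

\begin{document}

\title{A Short Proof of the Scaling Laws for\\ Discrete-Time Molecular Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short proof of the scaling laws of Eckford and Chae for a channel in which at most $m$ identical molecules are released over $t$ time slots and undergo independent, identically distributed delays. Provided that the delay is finite with positive probability, the maximum mutual information is i) $\Theta(\log t)$ for fixed $m$; ii) $\Theta(\log m)$ for any fixed $t$ long enough to allow an arrival; and iii) $\Theta(t)=\Theta(m)$ when $m$ is proportional to $t$. The lower bounds in i) and iii) come from one counting argument: the arrivals that had the least possible delay can be marked with one bit per molecule, and once they are marked, every other molecule can be treated as an erasure. No interference statistics are needed. The lower bound in ii) takes one second-moment calculation.
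\end{abstract}

\section{Introduction}

A molecular transmitter conveys information by choosing when to release molecules and how many to release. The receiver sees them after random delays. Because the molecules are identical and may overtake one another, the receiver cannot match arrivals to releases, and a slow molecule may interfere with any later part of the transmission. This makes the mutual information hard to compute.

Eckford and Chae \cite{eck14} nevertheless found its order of growth in discrete time. It is logarithmic when only the number of slots $t$ or only the number of molecules $m$ increases. Their main result is that it is linear when the two increase in proportion. The upper bounds are counting estimates, so the work lies in three separate lower bounds. For $\log t$, they divide time into windows of length about $\sqrt{t}$ and apply Fano's inequality. For $\log m$, they construct a constellation and a decoder, and apply the inequalities of Chebyshev and Fano. For the linear law, they quantize the output of an on-off scheme, compute the interference from all earlier slots, and apply the auxiliary-channel bound of \cite{arn06}. This last argument also needs a positive lower bound on the information per slot, uniform over the slots; that step is left to the reader, under the added condition that a delay of zero is possible. The Chebyshev argument was recently reused in a multiuser problem \cite{zha26}, but we know of no later proof of the three laws.

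In this paper, we replace the first and third arguments by a single count. We release one molecule in each of $k$ frames of $L$ slots, which is a choice worth $k\log L$ bits. On average, a fixed fraction $p>0$ of the molecules have the least possible delay. Pointing out their arrivals costs at most $k$ bits, and listing the release times of the others costs $(1-p)k\log L$ bits on average. The channel must therefore have delivered at least $k(p\log L-1)$ bits. Taking $k=1$ gives the $\log t$ law, and taking $L$ to be a large constant gives the linear law. The proof uses no decoder, transition probabilities or auxiliary channel, and it does not require a delay of zero to be possible.

The ingredients have precedents. Giving the receiver side information and subtracting its entropy is a standard device for synchronization channels; see Fertonani and Duman \cite[Sec.~VIII]{fer10}. Closest in the molecular setting is the work of Rose and Mian \cite{ros16}, who analyze the entropy of the permutation that sorts the arrivals. Pulse-position modulation with molecules is studied in \cite{kad12}, and viewing it as an erasure channel is familiar from photon counting \cite{mce81}. Our contribution is the choice of side information: a \emph{subset} of the arrivals, rather than a permutation of them. There are only $2^k$ subsets, against $k!$ permutations, so the trivial entropy bound suffices.

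For completeness we also prove the $\log m$ law, using a uniform dither and the Gaussian maximum-entropy bound in place of the constellation and decoder. This technique is standard \cite{cov06}, and versions of it have been applied to the Poisson \cite{lap09} and binomial \cite{zie24} channels.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:single} treats the two logarithmic laws, and Section~\ref{sec:both} the linear law. The two lower-bound lemmas are proved in the Appendix.

\section{Model and notation}
\label{sec:model}

We write $X^t=[X_1,\ldots,X_t]$ for a vector, $H$ for entropy, and $h$ for differential entropy. Logarithms are to base 2.

\subsection{Molecular communication model}

The model is that of \cite{eck14}. There are $t\geq 1$ slots and a budget of $m\geq 1$ molecules.
\begin{enumerate}
	\item The transmitter releases $X_i$ molecules in slot $i$, where the $X_i$ are nonnegative integers with $\sum_{i=1}^t X_i\leq m$.
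	\item Each molecule has a delay $N\in\{0,1,2,\ldots\}\cup\{\infty\}$ with distribution $p_N$. The delays are independent of each other and of the input. A molecule released in slot $i$ is absorbed by the receiver in slot $i+N$, or never if $N=\infty$.
	\item The receiver observes $Y^t$, where $Y_j$ counts the molecules absorbed in slot $j$.
\end{enumerate}
As in \cite{eck14}, capacity means the largest mutual information over the whole session:
\begin{equation}
	C(m,t)=\max_{p_{X^t}} I(X^t;Y^t). \nonumber
\end{equation}

Our only condition on $p_N$, also that of \cite{eck14}, is that $\Pr(N\leq n_0)>0$ for some finite $n_0$. It allows us to define
\begin{equation}
	d=\min\{n: p_N(n)>0\}<\infty, \qquad p=p_N(d)>0. \nonumber
\end{equation}
We call a molecule \emph{prompt} if its delay equals $d$. If $t\leq d$, nothing can arrive during the session, and $C(m,t)=0$.

\subsection{Scaling notation}

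We write $f=O(g)$, or equivalently $g=\Omega(f)$, if $f$ is at most a constant multiple of $g$ once the growing parameter is large enough. We write $f=\Theta(g)$ if both $f=O(g)$ and $f=\Omega(g)$. The constants may depend on $p_N$ and on any quantity that is held fixed.

\section{Scaling in a single coordinate}
\label{sec:single}

\subsection{Overview}

Theorem~\ref{thm:t} gives the growth of $C(m,t)$ in $t$ alone, and Theorem~\ref{thm:m} its growth in $m$ alone. We state the supporting lemmas for finite $m$ and $t$, so that the first two can be used again, unchanged, in Section~\ref{sec:both}.

\subsection{Scaling time with a fixed number of molecules}

We begin with the bound described in the Introduction.

\begin{lemma}
	\label{lem:frames}
	If $k$ and $L$ are positive integers with $k\leq m$ and $kL\leq t-d$, then
	\begin{equation}
		C(m,t)\geq k\,(p\log L-1).
	\end{equation}
\end{lemma}
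\begin{IEEEproof}
	See Appendix~\ref{apx:frames}.
\end{IEEEproof}

For the upper bound we count inputs, much as in \cite{eck14}.

\begin{lemma}
	\label{lem:upper}
	For all $m$ and $t$,
	\begin{equation}
		C(m,t)\leq\min\{m\log(t+1),\; t\log(m+1),\; m+t\}. \nonumber
	\end{equation}
\end{lemma}
\begin{IEEEproof}
	Since $I(X^t;Y^t)\leq H(X^t)$, it is enough to bound the number of inputs. An input can be specified by assigning each molecule a slot or leaving it unused, which gives the bound $(t+1)^m$. It can be specified by the count in each slot, which gives $(m+1)^t$. Finally, it can be specified by writing $X_i$ ones followed by a zero for $i=1,\ldots,t$, and padding with ones to length $m+t$, which gives $2^{m+t}$.
\end{IEEEproof}

\begin{theorem}
	\label{thm:t}
	For fixed $m\geq1$, as $t\to\infty$,
	\begin{equation}
		C(m,t)=\Theta(\log t). \nonumber
	\end{equation}
\end{theorem}
\begin{IEEEproof}
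	For $t>d$, take $k=1$ and $L=t-d$ in Lemma~\ref{lem:frames}. Together with Lemma~\ref{lem:upper}, this gives
	$p\log(t-d)-1\leq C(m,t)\leq m\log(t+1)$.
\end{IEEEproof}

\subsection{Scaling molecules with a fixed number of slots}

Here we must assume $t>d$, since the capacity is otherwise zero. This assumption is implicit in \cite{eck14}.

\begin{lemma}
	\label{lem:amplitude}
	If $t>d$, then
	\begin{equation}
		C(m,t)\geq\frac{1}{2}\log\frac{pm}{\pi e}.
	\end{equation}
\end{lemma}
\begin{IEEEproof}
	See Appendix~\ref{apx:amplitude}.
\end{IEEEproof}

\begin{theorem}
	\label{thm:m}
	For fixed $t>d$, as $m\to\infty$,
	\begin{equation}
		C(m,t)=\Theta(\log m). \nonumber
	\end{equation}
\end{theorem}
\begin{IEEEproof}
	Combine Lemma~\ref{lem:amplitude} with the bound $t\log(m+1)$ from Lemma~\ref{lem:upper}.
\end{IEEEproof}

\section{Scaling time and molecules together}
\label{sec:both}

Theorem~\ref{thm:t} used one long frame. The linear law follows from the same two lemmas by using many frames of constant length.

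\begin{theorem}
	\label{thm:both}
	Fix constants $0<\beta\leq\alpha$, and suppose that $\beta t\leq m\leq\alpha t$. Then, as $t\to\infty$,
	\begin{equation}
		C(m,t)=\Theta(t)=\Theta(m). \nonumber
	\end{equation}
\end{theorem}
\begin{IEEEproof}
	Let $L=\lceil 2^{2/p}\rceil$, so that $p\log L-1\geq1$. For $t\geq2(d+L)$ we have $\lfloor (t-d)/L\rfloor\geq t/(2L)\geq 1$. Lemma~\ref{lem:frames} with $k=\min\{m,\lfloor (t-d)/L\rfloor\}$ and Lemma~\ref{lem:upper} now give
	\begin{equation}
		\label{eqn:sandwich}
		\min\left\{m,\frac{t}{2L}\right\}\leq C(m,t)\leq m+t .
	\end{equation}
	When $\beta t\leq m\leq\alpha t$, both ends are $\Theta(t)$ and $\Theta(m)$.
\end{IEEEproof}

The hypothesis in \cite{eck14} is written $m\leq\alpha t$, and the proofs there allow the transmitter any number of molecules up to $\alpha t$. In our notation this is the budget $m=\lfloor\alpha t\rfloor$, which Theorem~\ref{thm:both} covers with $\beta=\alpha/2$. Making $\beta$ explicit loses nothing, because the capacity can be both $\Theta(t)$ and $\Theta(m)$ only if $m=\Theta(t)$.

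We have not tried to obtain a good constant: the factor $1/(2L)$ in (\ref{eqn:sandwich}) is exponentially small in $1/p$. On the other hand, Lemmas~\ref{lem:frames} and~\ref{lem:upper} never use independence between molecules. Theorems~\ref{thm:t} and~\ref{thm:both} therefore also hold when the delays depend on one another, as long as each has distribution $p_N$ given the input.

\appendix

\subsection{Proof of Lemma \ref{lem:frames}}
\label{apx:frames}

Split the first $kL$ slots into $k$ frames of length $L$. In each frame, independently, release one molecule in a uniformly chosen slot. This uses $k\leq m$ molecules, and
\begin{equation}
	H(X^t)=k\log L. \nonumber
\end{equation}
Let $Z$ be the set of release slots of the prompt molecules. Each molecule is prompt with probability $p$, so $E|Z|=pk$.

If $i\in Z$, then $i+d\leq kL+d\leq t$ and $Y_{i+d}\geq1$. At most $k$ entries of $Y^t$ are nonzero. Given $Y^t$, the set $Z$ is therefore a subset of a known set of size at most $k$, and
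\begin{equation}
	\label{eqn:mark}
	H(Z\given Y^t)\leq k .
\end{equation}

Given $Z$, the release slot is known in $|Z|$ of the frames, which leaves at most $L^{k-|Z|}$ possibilities for $X^t$. Hence
\begin{equation}
	\label{eqn:erase}
	H(X^t\given Z)\leq E\big[k-|Z|\big]\log L=(1-p)\,k\log L .
\end{equation}

By the chain rule, and because conditioning does not increase entropy,
\begin{equation}
	H(X^t\given Y^t)\leq H(X^t,Z\given Y^t)\leq H(Z\given Y^t)+H(X^t\given Z). \nonumber
\end{equation}
Substituting (\ref{eqn:mark}) and (\ref{eqn:erase}), we obtain
\begin{align}
	C(m,t)&\geq H(X^t)-H(X^t\given Y^t) \nonumber\\
	&\geq k\log L-k-(1-p)\,k\log L \nonumber\\
	&=k\,(p\log L-1). \nonumber
\end{align}

\subsection{Proof of Lemma \ref{lem:amplitude}}
\label{apx:amplitude}

We use the Gaussian maximum-entropy bound \cite[Ch.~8]{cov06}: if a real random variable $W$ has a density and $E[W^2]\leq s$, then $h(W)\leq\frac12\log(2\pi e s)$.

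Let $V$ be uniform on the real interval $[0,m)$. Release $\lfloor V\rfloor$ molecules in slot 1 and none afterwards. Let $U=Y_{d+1}$, which is observed because $t>d$. Given $V$, the count $U$ is binomial with parameters $\lfloor V\rfloor$ and $p$. Adding its variance and its squared bias,
\begin{align}
	E\big[(pV-U)^2\given V\big]&=p(1-p)\lfloor V\rfloor+p^2\big(V-\lfloor V\rfloor\big)^2 \nonumber\\
	&\leq p\lfloor V\rfloor+p\big(V-\lfloor V\rfloor\big)=pV. \nonumber
\end{align}
Thus $E[(pV-U)^2]\leq pm/2$, and
\begin{align}
	h(pV\given U)&=h(pV-U\given U) \nonumber\\
	&\leq h(pV-U)\leq\tfrac12\log(\pi e\,pm). \nonumber
\end{align}
Since $V\to X^t\to Y^t\to U$ is a Markov chain, the data processing inequality gives
\begin{align}
	C(m,t)&\geq I(pV;U)=h(pV)-h(pV\given U) \nonumber\\
	&\geq\log(pm)-\tfrac12\log(\pi e\,pm)=\frac12\log\frac{pm}{\pi e}. \nonumber
\end{align}

\begin{thebibliography}{10}

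\bibitem{eck14}
A.~W. Eckford and C.-B. Chae, ``Scaling laws for molecular communication,'' arXiv:1404.0346, 2014.

\bibitem{arn06}
D.~M. Arnold, H.-A. Loeliger, P.~O. Vontobel, A.~Kav\v{c}i\'c, and W.~Zeng, ``Simulation-based computation of information rates for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, pp.~3498--3508, 2006.

\bibitem{zha26}
S.~Zhang and O.~B. Akan, ``A particle-based multiuser communication with a budget limit,'' arXiv:2611.07171, 2026.

\bibitem{fer10}
D.~Fertonani and T.~M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' arXiv:0810.0785, 2008.

\bibitem{ros16}
C.~Rose and I.~S. Mian, ``Inscribed matter communication: Part I,'' arXiv:1606.05023, 2016.

\bibitem{kad12}
S.~Kadloor, R.~S. Adve, and A.~W. Eckford, ``Molecular communication using Brownian motion with drift,'' arXiv:1006.3959, 2010.

\bibitem{mce81}
R.~J. McEliece, ``Practical codes for photon communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~4, pp.~393--398, 1981.

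\bibitem{cov06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{lap09}
A.~Lapidoth and S.~M. Moser, ``On the capacity of the discrete-time Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~1, pp.~303--322, 2009.

\bibitem{zie24}
I.~Zieder, A.~Favano, L.~Barletta, and A.~Dytso, ``Binomial channel: On the capacity-achieving distribution and bounds on the capacity,'' arXiv:2401.12818, 2024.

\end{thebibliography}

\end{document}
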